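# A HIDDEN PENALTY IN THE QUADRATIC INFERENCE FUNCTION WITH A DIVERGING NUMBER OF BASELINE COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* With $p_n$ covariates, the theory of Cho and Qu (2013) for the penalized quadratic inference function (QIF) gives an error of order $\sqrt{p_n/n}$ and requires signals of larger order than $\sqrt{p_n/n}$. We show that neither order can be improved in general, even when the true model has fixed size. We study a balanced marginal logistic model with a non-zero intercept, a fixed number (at least two) of weak time-varying effects, and $d_n$ irrelevant baseline covariates, where $d_n\to\infty$ and $d_n=o(\sqrt n)$. The covariates are bounded, and the baseline covariates are independent of the other data. The working correlation is correct and may be exchangeable, AR-1, or unstructured. The QIF then charges a hidden penalty of $\kappa d_n$ for using any time-varying covariate, where $\kappa$ is determined by the basis matrices. Let $\Delta_n$ be the squared signal-to-noise ratio. If $\Delta_n$ stays below a fraction less than one of $\kappa d_n$, then for every monotone penalty the global minimizer discards all time-varying covariates, with probability tending to 1. The constant is sharp for the BIC-type selector when $\log n=o(d_n)$. A local minimizer with the oracle property exists for some monotone penalty if and only if $\Delta_n/d_n\to\infty$, and we find the limit law at the boundary. In the same model, $\Delta_n/\log d_n\to\infty$ suffices for the penalized generalized estimating equation.

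*Key words and phrases:* Baseline covariates, longitudinal data, lower bound, model selection, oracle property, quadratic inference function.

## 1. Introduction

Marginal regression for longitudinal data usually starts from the generalized estimating equation (GEE) of Liang and Zeger (1986). Qu, Lindsay, and Li (2000) expanded the inverse working correlation in basis matrices and combined the resulting equations in the quadratic inference function (QIF). The QIF is a continuously updated moment criterion in the sense of Hansen, Heaton, and Yaron (1996). It supplies an objective function where no likelihood is available, which makes it attractive for variable selection.

Wang and Qu (2009) used it to build a BIC-type criterion, the BIQIF. Cho and Qu (2013) added the SCAD penalty of Fan and Li (2001) and, following Fan and Peng (2004), let the number $p_n$ of covariates diverge. Under smoothness conditions on the QIF and $p_n=o(n^{1/4})$, they give a local minimizer with error $O_p(\sqrt{p_n/n})$. Their oracle property requires a tuning parameter $\lambda_n$ with

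$$\sqrt{p_n/n}\ \ll\ \lambda_n\ \ll\ \min\{|\beta_j^*|:\beta_j^*\ne0\}. \tag{1.1}$$

Later work treats additive partially linear models (Wang et al. (2014)) and survey data (Dumitrescu, Qian, and Rao (2021)). These papers give sufficient conditions, and we know of no matching lower bound.

It is natural to suspect that the factor $p_n$ in (1.1) comes from the proof. For non-convex penalized least squares and likelihood with a small true model, the dependence on $p_n$ is only logarithmic (Zhang (2010); Fan and Lv (2011)). We show that for the QIF the factor is real. The setting is a logistic model with weak time-varying effects and $d_n=o(\sqrt n)$ irrelevant baseline covariates, that is, covariates that are constant within a subject. The exact assumptions are (A)–(D) of Section 3.

The cause is a change of rank. When all time-varying coefficients are zero, $\kappa$ of the estimating equations attached to each baseline covariate vanish identically. Any non-zero value of those coefficients, however small, restores the equations, and the QIF rescales each one to unit variance. The objective therefore jumps by about $\kappa d_n$. This acts as an $L_0$ penalty that the user did not choose, and no monotone penalty offsets it. A global minimizer can then miss effects of order $\sqrt{p_n/n}$ entirely.

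Local minimizers do not escape. The restored equations depend on the direction of the time-varying coefficient vector, and their noise perturbs the estimate of that direction. The perturbation is negligible exactly when (1.1) can be satisfied. We prove this for arbitrary monotone penalties and arbitrary data-driven tuning.

Several ingredients have precedents. Pilla and Loader (2005) noted that time-independent covariates can make components of the AR-1 extended score linearly dependent. Peñaranda and Sentana (2012) treat moment conditions with singular covariance. For linear instrumental variables, Moreira, Newey, and Sharifvaghefi (2026) show that the continuously updated objective can fall discontinuously where the rank drops. Our local limit law has the form of the many-instrument laws of Bekker (1994) and Newey and Windmeijer (2009), and the scale $\sqrt{d_n}$ that appears after Theorem 4 parallels Chao and Swanson (2005). In the weak-instrument literature the parameter itself is poorly identified. Here the information matrix is well conditioned, and the loss is created by the QIF. Our contribution is the size of the jump in diverging dimension and the sharp thresholds for selection and estimation that follow.

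Section 2 describes the model and the change of rank. Section 3 states the main theorems. Section 4 draws consequences for tuning and for the coding of covariates, and compares the penalized GEE. Section 5 evaluates the constants, and Section 6 discusses scope. The proofs are in the Appendix.

## 2. Quadratic Inference Function with Baseline Covariates

There are $n$ independent and identically distributed subjects. Subject $i$ has binary responses $y_i=(y_{i1},\dots,y_{im})^T$, time-varying covariates $x_{ij}\in\mathbf R^q$, and baseline covariates $z_i\in\mathbf R^{d_n}$. The marginal model is

$$\mu_{ij}=\mu(\alpha+x_{ij}^T\theta+z_i^T\gamma),\qquad \mu(\eta)=\frac{e^\eta}{1+e^\eta}.$$

Thus $\beta=(\alpha,\theta^T,\gamma^T)^T$ has dimension $p_n=1+q+d_n$. Let $\mathbf 1\in\mathbf R^m$ be the vector of ones, let $x_i$ be the matrix with rows $x_{ij}^T$, and put $X_i=(\mathbf 1,x_i,\mathbf 1z_i^T)$ and $A_i=\mathrm{diag}\{\mu_{ij}(1-\mu_{ij})\}$.

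Let $M_0=I,M_1,\dots,M_k$ be linearly independent symmetric basis matrices with span $\mathcal M$. The extended score $g_i(\beta)$ stacks the vectors

$$X_i^TA_i^{1/2}M_jA_i^{-1/2}(y_i-\mu_i),\qquad j=0,\dots,k.$$

With $\bar g_n=n^{-1}\sum_ig_i$ and $\bar C_n=n^{-1}\sum_ig_ig_i^T$, the QIF is

$$Q_n(\beta)=n\bar g_n^T\bar C_n^{+}\bar g_n=\max_\xi\sum_{i=1}^n\{2\xi^Tg_i-(\xi^Tg_i)^2\}. \tag{2.1}$$

The Moore–Penrose inverse $\bar C_n^+$ is used where $\bar C_n$ is singular. By the second expression, $Q_n$ is unchanged by an invertible linear transformation of $g_i$, even one that depends on $\beta$. It cannot increase when coordinates are deleted.

Define

$$\mathcal N=\{N\in\mathcal M:N\mathbf 1=0\},\qquad \kappa=\dim\mathcal N .$$

For $N\in\mathcal N$, the extended score contains the $d_n$ functions

$$z_i\,\mathbf 1^TA_i^{1/2}NA_i^{-1/2}(y_i-\mu_i). \tag{2.2}$$

If $\theta=0$, then $A_i$ is a multiple of the identity and (2.2) is zero. The exchangeable, AR-1, and unstructured bases all have $\kappa\ge1$; see Section 5.

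We consider objectives

$$S_n(\beta)=Q_n(\beta)+\mathcal P_n(\theta,\gamma),$$

in which the intercept is not penalized. Call $\mathcal P_n$ a *monotone penalty* if it is finite and non-negative, vanishes at the origin, and is non-decreasing in each $|\theta_j|$. It may depend on the data in any way. This covers the zero penalty, the $L_0$ penalty, the LASSO, the adaptive LASSO with finite weights, and the SCAD penalty

$$n\sum_jP_{\lambda_n}(|\theta_j|)+n\sum_jP_{\lambda_n}(|\gamma_j|).$$

We use only two properties of SCAD: $P_\lambda(t)=\lambda t$ for $0\le t\le\lambda$, and $P_\lambda$ is constant on $[a\lambda,\infty)$, where $a>2$ is fixed.

## 3. Lower Bounds and Limit Theory

The integers $m\ge2$ and $q\ge2$ are fixed. We impose the following conditions.

(A) The vectors $x_{i1},\dots,x_{im}$ are independent draws from a fixed distribution with a Lebesgue density, bounded support, mean zero, and identity covariance.

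(B) The vector $z_i$ is independent of $(x_i,y_i)$ and has mean zero, identity covariance, and entries bounded by a constant. Also $d_n\to\infty$ and $d_n^2/n\to0$.

(C) The true parameter has $\alpha^*\neq0$ fixed, $\gamma^*=0$, and $\theta^*=b_nu^*$. Here $u^*$ is a fixed unit vector with no zero entry, $b_n>0$, $b_n\to0$, and $nb_n^2\to\infty$.

(D) Given $x_i$, the response has mean $\mu_i^*=\mu_i(\beta^*)$ and a fixed positive definite correlation matrix $R$. The basis matrices are fixed, $R^{-1}\in\mathcal M$, and $\kappa\ge1$.

These conditions describe a favorable problem: the design is bounded and orthogonal, the true model has fixed size, and the working correlation is correct. Responses satisfying (D) exist for large $n$ whenever $R$ is the correlation matrix of a strictly positive law on $\{0,1\}^m$ with all means $\mu(\alpha^*)$. Indeed, the first two moments of such a law can be perturbed freely.

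Put $v=\mu(\alpha^*)\{1-\mu(\alpha^*)\}$, $J_0=v\mathbf 1^TR^{-1}\mathbf 1$, and $J=v\,\mathrm{tr}(R^{-1})$. The limiting information matrix and the associated score are

$$\mathcal J=vE(X_i^TR^{-1}X_i)=\mathrm{diag}(J_0,JI_q,J_0I_{d_n}),\qquad W_n=n^{-1/2}\sum_{i=1}^nX_i^TR^{-1}(y_i-\mu_i^*).$$

The squared signal-to-noise ratio and the key ratio are

$$\Delta_n=nJ\|\theta^*\|^2,\qquad \tau_n=\frac{\kappa d_n}{\Delta_n}.$$

A tuning parameter satisfying (1.1) exists if and only if $\tau_n\to0$.

Our first result identifies the hidden penalty.

**Theorem 1.** *Suppose that* (A)–(D) *hold and $b_n=O(\sqrt{d_n/n})$. For each fixed $K$, uniformly over $\|\beta-\beta^*\|\le K\sqrt{d_n/n}$,*

$$Q_n(\beta)\ge(k+1-\kappa)d_n+n(\beta-\beta^*)^T\mathcal J(\beta-\beta^*)-2\sqrt n(\beta-\beta^*)^TW_n+\kappa d_nI(\theta\ne0)+o_p(d_n). \tag{3.1}$$

*Equality holds, up to a uniform $o_p(d_n)$ term, at $\beta^*$ and at all points of this ball with $\theta=0$.*

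Apart from the indicator, (3.1) is the usual quadratic approximation to minus twice a log-likelihood. Fitting $\theta$ gains about $\Delta_n$ and costs $\kappa d_n$.

**Theorem 2.** *Suppose that* (A)–(D) *hold and $\liminf\tau_n>1$. Let $\mathcal P_n$ be any monotone penalty, and let $\hat\beta$ satisfy $S_n(\hat\beta)\le\inf_\beta S_n(\beta)+o_p(d_n)$. Then $\|\hat\beta-\beta^*\|=O_p(\sqrt{p_n/n})$ and $P(\hat\theta=0)\to1$.*

If $\tau_n\to\tau\in(1,\infty)$, the error of $\hat\beta$ is at least $b_n$, which is of exact order $\sqrt{p_n/n}$. Global minimizers therefore attain the rate of Cho and Qu (2013) with only $q+1$ non-zero coefficients.

The zero penalty is allowed in Theorem 2. Hence the statistic $\inf_{\theta=0}Q_n-\inf Q_n$ for testing $\theta=0$ is zero with probability tending to 1, although $\Delta_n\to\infty$.

We turn to local minimizers. Say that $\hat\beta$ has the *oracle property* if $P(\hat\gamma=0)\to1$ and

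$$\sqrt n\begin{pmatrix}\hat\alpha-\alpha^*\\ \hat\theta-\theta^*\end{pmatrix}\xrightarrow{\mathrm d}N\{0,\mathrm{diag}(J_0^{-1},J^{-1}I_q)\}.$$

This is the limit law of the GEE estimator that knows both the true model and $R$.

**Theorem 3.** *Suppose that* (A)–(D) *hold and $\tau_n\to\tau\in[0,\infty)$. Use the SCAD penalty with*

$$\liminf\lambda_n\sqrt{n/p_n}>0,\qquad \limsup\frac{a\lambda_n}{\min_j|\theta_j^*|}<1 .$$

*With probability tending to 1, $S_n$ has a local minimizer $\hat\beta$ with $\hat\gamma=0$ and $Q_n(\hat\beta)\le Q_n(\beta^*)$, and*

$$\sqrt n\begin{pmatrix}\hat\alpha-\alpha^*\\ \hat\theta-\theta^*\end{pmatrix}\xrightarrow{\mathrm d}N\Big[0,\ \mathrm{diag}\big(J_0^{-1},\ J^{-1}\{I_q+\tau(I_q-u^*u^{*T})\}\big)\Big].$$

Such tuning parameters always exist when $\tau<\infty$. For $\tau=0$ the theorem gives the oracle property, in this model for all $p_n=o(\sqrt n)$. For $\tau>0$ the irrelevant covariates are correctly removed from the fit, but their estimating equations remain. They inflate the variance by the factor $1+\tau$ in every direction orthogonal to $\theta^*$. No other monotone penalty restores the oracle law.

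**Theorem 4.** *Suppose that* (A)–(D) *hold, and let $\mathcal P_n$ be any monotone penalty. Suppose that, with probability tending to 1, $\hat\beta$ is a local minimizer of $S_n$ with $\hat\gamma=0$.*

(1) *If $\tau_n$ does not tend to zero, then $\hat\beta$ does not have the oracle property.*

(2) *If $\tau_n\to\infty$, then $\|\hat\beta-\beta^*\|$ is not $o_p\big(\min\{b_n,\sqrt{\tau_n/n}\}\big)$. In particular, $\hat\beta$ is not $\sqrt n$-consistent.*

By Theorems 3 and 4, the signal strength required by (1.1) is necessary and sufficient in this model. If $\Delta_n=O(\sqrt{d_n})$, part (2) says that no sparse local minimizer has relative error $\|\hat\beta-\beta^*\|/\|\theta^*\|$ tending to zero. At $\Delta_n\asymp\sqrt{d_n}$ the lower bound has order $p_n^{1/4}/\sqrt n$.

Theorems 3 and 4 do not depend on how $Q_n$ is defined at singular points. Their proofs use only a region where $\bar C_n$ is invertible with probability tending to 1.

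## 4. Consequences for Implementation

### 4.1. Tuning parameter selector

In practice one computes fits along a path of tuning parameters and compares them by

$$\mathrm{BIQIF}(\beta)=Q_n(\beta)+df(\beta)\log n,$$

where $df$ counts the non-zero entries of $(\theta,\gamma)$. The next result does not depend on the algorithm that produces the fits.

**Corollary 1.** *Under* (A)–(D), *let $\hat\beta$ minimize the BIQIF over an arbitrary, possibly random, set of candidate fits.*

(1) *Suppose that $\liminf\tau_n>1$ and that the set contains a minimizer of $Q_n(\alpha,0,0)$. Then $P(\hat\theta=0)\to1$.*

(2) *Suppose that $\limsup\tau_n<1$, that $\log n=o(d_n)$, and that the set contains a point with $\gamma=0$ at which $Q_n\le Q_n(\beta^*)$. Then $P(\hat\theta\ne0)\to1$.*

The intercept-only fit in (1) is the usual end of a regularization path, and the estimator of Theorem 3 qualifies in (2). The constant in the threshold $\Delta_n=\kappa d_n$ is therefore exact. For $1<\tau<\infty$, a SCAD local minimizer with the correct support exists, yet the BIQIF prefers a fit with no time-varying covariate.

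### 4.2. Coding of the covariates

The relevant quantity is the distance from $\beta^*$ to the set where the rank drops, and this need not be the size of any coefficient. Replace the constant covariate by one minus the sum of the entries of $x_{ij}$, so that the first $q+1$ covariates add to one. Their coefficients become $\alpha,\alpha+\theta_1,\dots,\alpha+\theta_q$, and all of the true values tend to $\alpha^*\ne0$.

**Corollary 2.** *Suppose that* (A)–(D) *hold and that $\tau_n$ does not tend to zero. Apply the SCAD penalty to all coefficients in the new coding, with any $\lambda_n\to0$. Then no sequence of local minimizers, transformed back to $(\alpha,\theta,\gamma)$, has the oracle property.*

Here (1.1) can be satisfied, the non-zero coefficients are bounded away from zero, and $p_n$ may diverge arbitrarily slowly. So for general bounded and well-conditioned designs, no lower bound on the non-zero coefficients that tends to zero can guarantee the oracle property of the penalized QIF.

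### 4.3. Comparison with the penalized GEE

Let $U_n(\beta)=\sum_iX_i^TA_i^{1/2}R^{-1}A_i^{-1/2}(y_i-\mu_i)$. We consider the penalized GEE of Wang, Zhou, and Qu (2012) with working correlation $R$. A solution is a point at which the intercept component of $U_n$ is zero and the other components satisfy

$$U_{nj}=nP'_{\lambda_n}(|\beta_j|)\,\mathrm{sign}(\beta_j)\ \text{ if }\beta_j\neq0,\qquad |U_{nj}|\le n\lambda_n\ \text{ if }\beta_j=0 .$$

**Proposition 1.** *If* (A)–(D) *hold and $\sqrt{(\log d_n)/n}\ll\lambda_n\ll b_n$, then the penalized GEE has, with probability tending to 1, a solution with the oracle property.*

Throughout the range $\log p_n\ll\Delta_n=O(p_n)$, the penalized GEE thus has an oracle solution and the penalized QIF has none.

## 5. Examples

For the exchangeable basis, $M_1=\mathbf 1\mathbf 1^T-I$, and $\mathcal N$ is spanned by $M_1-(m-1)I$.

For the AR-1 basis with $m\ge3$, the matrix $M_1$ has ones on the two diagonals adjacent to the main one, and $M_2=\mathrm{diag}(1,0,\dots,0,1)$. Then $\mathcal N$ is spanned by $M_1+M_2-2I$.

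For the unstructured basis, $\mathcal M$ consists of all symmetric matrices. The map $M\mapsto M\mathbf 1$ is onto $\mathbf R^m$, so $\kappa=m(m-1)/2$.

Table 1 gives the threshold $\sqrt{\kappa d_n}$ for $\|\theta^*\|$, in units of the oracle standard error $(nJ)^{-1/2}$. Its last column evaluates the asymptotic formula and is not a simulation result.

Table 1. The hidden penalty for three choices of basis matrices.

| Basis | $\kappa$ | $\sqrt{\kappa d_n}$ at $m=10$, $d_n=50$ |
|---|---|---|
| Exchangeable | 1 | 7.1 |
| AR-1 | 1 | 7.1 |
| Unstructured | $m(m-1)/2$ | 47.4 |

## 6. Discussion

Our results bound how far the conclusions of Cho and Qu (2013) can be extended. They do not contradict theorems that assume a smooth objective. The conditions of that paper bound derivatives of the QIF on an open set around $\beta^*$, and the proofs work in a ball of radius proportional to $\sqrt{p_n/n}$. When $b_n=O(\sqrt{p_n/n})$, such a ball reaches the set $\theta=0$ and smoothness fails. Thus smoothness does not follow from a bounded orthogonal design and a correct working correlation. Their simulations use only time-varying covariates, so they would not reveal the effect.

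The proof of Theorem 1 points to a remedy. Delete the functions (2.2) and their counterparts for the intercept. The resulting QIF satisfies (3.1) with equality and without the indicator term.

We have kept $m$ and $q$ fixed, and have assumed balanced clusters and independent baseline covariates. This is enough for a lower bound, but the constants may differ in other designs. Unbalanced data are not covered, since missing visits change the linear dependence behind (2.2). We make no claim about $p_n$ of order $\sqrt n$ or larger.

## Appendix: Proofs of Theorems and Lemmas

Conditions (A)–(D) hold throughout. Write $d=d_n$, $b=b_n$, and $\ell=k+1-\kappa$. We omit the subject index where possible, and a bar denotes an average over subjects. Constants $C$ and $c$ do not depend on $n$. Matrix norms are operator norms unless marked $F$. We write $Q[Y]$ for (2.1) with $g_i$ replaced by $Y_i$.

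Choose a basis $L_1,\dots,L_\ell,N_1,\dots,N_\kappa$ of $\mathcal M$ such that $N_l\in\mathcal N$ and $\mathrm{tr}(N_lRN_{l'})=I(l=l')$. Write

$$\theta=ru\ \ (\|u\|=1),\qquad t=xu,\qquad \eta=\alpha+z^T\gamma,\qquad \epsilon=A^{-1/2}(y-\mu).$$

Let $\sigma=\{\mu(1-\mu)\}^{1/2}$ and $\chi=\sigma'/\sigma=1/2-\mu$, viewed as functions on the line. Note that $\chi(\alpha^*)\ne0$. Let $s\in\mathbf R^m$ have entries $\sigma(\eta+rt_j)$, and define

$$\begin{aligned}F(M)&=x^T\mathrm{diag}(s)M\epsilon, & h_l^{(0)}&=s^TL_l\epsilon,\\ h_l^{(1)}&=r^{-1}s^TN_l\epsilon, & h_l^{(2)}&=r^{-1}\{h_l^{(1)}-\chi(\eta)u^TF(N_l)\}.\end{aligned} \tag{A.1}$$

Let $F$ stack the vectors $F(M)$ over the chosen basis, and put

$$H^0=(h^{(0)},F,z\otimes h^{(0)}),\qquad H^1=z\otimes h^{(1)}.$$

Each of these vectors has the form $\Omega(y-\mu)$, where $\Omega$ does not involve $y$. Let $\Omega^\circ$ be the value of $\Omega$ at $(\eta,r)=(\alpha^*,0)$, which exists by the next lemma. We call $vE(\Omega^\circ R\Omega^{\circ T})$ the *base covariance*.

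**Lemma 1.**

(1) *The coefficients of $y-\mu$ in* (A.1) *are infinitely differentiable in $(\eta,r,u,x)$, including at $r=0$. At $r=0$, with $\circ$ between vectors denoting the entrywise product,*

$$\begin{aligned}F(M)&=x^TM(y-\mu), & h_l^{(0)}&=\mathbf 1^TL_l(y-\mu),\\ h_l^{(1)}&=\chi(\eta)\,t^TN_l(y-\mu), & h_l^{(2)}&=-\tfrac18(t\circ t)^TN_l(y-\mu).\end{aligned}$$

(2) *If $\theta=0$, then $Q_n=Q[H^0]$. If $\theta\ne0$, then $Q_n\ge Q[(H^0,H^1)]$. If $\theta\ne0$ and $\gamma=0$, then $g$ is an invertible linear transformation of $(H^0,H^1,h^{(2)})$.*

(3) *For every $u$, the base covariances of $(h^{(0)},F,h^{(2)})$ and of $(h^{(0)},h^{(1)})$ are positive definite. The latter is block diagonal, does not depend on $u$, and has lower block $v\chi(\alpha^*)^2I_\kappa$.*

**Proof.** Since $N_l\mathbf 1=0$, for $e=1,2$ we have $h_l^{(e)}=\sum_jr^{-e}\varphi_e(rt_j)(N_l\epsilon)_j$, where

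$$\varphi_1(c)=\sigma(\eta+c)-\sigma(\eta),\qquad \varphi_2(c)=\{1-\chi(\eta)c\}\sigma(\eta+c)-\sigma(\eta).$$

Here $\varphi_1(0)=\varphi_2(0)=\varphi_2'(0)=0$, $\varphi_1'(0)=\sigma\chi$, and $\varphi_2''(0)=\sigma(\chi'-\chi^2)=-\sigma/4$. Taylor's formula with integral remainder gives (1).

The coordinates of $g$ are equivalent to $H^0$ together with $s^TN_l\epsilon$ and $z\,s^TN_l\epsilon$ for $l\le\kappa$. The latter vanish when $\theta=0$. When $\gamma=0$, the coefficient $\chi(\eta)$ in $h^{(2)}$ is the same for all subjects. This gives (2).

For (3), consider a linear combination of $(h^{(0)},F,h^{(2)})$ with zero base variance. Its coefficient vector has the form

$$L\mathbf 1+\sum_MMx\,c_M+N(t\circ t),$$

where $L$ is in the span of the $L_l$, $c_M\in\mathbf R^q$, and $N\in\mathcal N$. This polynomial in $x$ vanishes almost surely, hence identically by (A). Its constant term gives $L\in\mathcal N$, so $L=0$. Its linear term gives $c_M=0$, because the basis matrices are independent. Its quadratic term gives $N=0$. The statements on $(h^{(0)},h^{(1)})$ follow from $Et=0$, $Ett^T=I_m$, and the choice of the $N_l$. $\square$

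We shall use the following identity twice. Suppose that $\Omega(y-\mu)$ has invertible base covariance $C^\circ$. Suppose also that $Z^TR^{-1}=B\Omega^\circ$ for a constant matrix $B$, where $Z$ consists of columns of $X$. Then $\Gamma^\circ=vE(\Omega^\circ Z)$ equals $C^\circ B^T$, so

$$\Gamma^{\circ T}(C^\circ)^{-1}\Omega^\circ=Z^TR^{-1},\qquad \Gamma^{\circ T}(C^\circ)^{-1}\Gamma^\circ=vE(Z^TR^{-1}Z). \tag{A.2}$$

Since $R^{-1}\in\mathcal M$, this applies to $H^0$ with $Z=X$. It also applies to $(h^{(0)},F,h^{(2)})$ with $Z=(\mathbf 1,x)$.

Call a vector *tame* if it has the form $(f,z\otimes h)$, where $f$ and $h$ are functions of $(x,y)$ that have fixed dimension and are bounded uniformly in $n$. By (B), a tame $Y$ satisfies $\|Y\|^2\le Cd$ and $\|E(YY^T)\|\le C$.

**Lemma 2.** *Let $Y,Y',Y''$ be tame, and put $\Xi=YY'^T-E(YY'^T)$.*

(1) *$E\|\bar\Xi\|_F^2\le Cd^2/n$.*

(2) *If $EY''=0$, then $E\|\bar Y''\|^2\le Cd/n$ and $E\|\bar\Xi\bar Y''\|^2\le Cd^2/n^2$.*

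(3) *If $EY=EY'=0$, then $n\bar Y^T\bar Y'$ has mean $E(Y^TY')$ and variance at most $Cd$.*

**Proof.** Part (1) and the first bound in (2) follow from independence. Next write $\bar\Xi\bar Y''=n^{-2}\sum_{i,j}\Xi_iY_j''$. Two terms with $i\ne j$ are uncorrelated unless they involve the same pair of subjects, and $E\|\Xi_1Y_2''\|^2\le CE\|\Xi\|_F^2\le Cd^2$. These terms contribute $Cd^2/n^2$.

The diagonal terms contribute a variance of at most $Cd^3/n^3$ and a mean $n^{-1}E\{Y(Y'^TY'')\}$. The mean has norm at most $Cd/n$, because $E|e^TY|\le C$ for unit vectors $e$ and $|Y'^TY''|\le Cd$. This proves (2).

The same splitting gives (3), since $E(Y_1^TY_2')^2\le Cd$ and the diagonal part has variance at most $Cd^2/n$. $\square$

By Lemma 2(1), $\|\overline{zz^T}\|=O_p(1)$. Hence, simultaneously for all $\xi$ and all vectors $Y_i=(f_i,z_i\otimes h_i)$ with $f_i,h_i$ of a given fixed dimension,

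$$\overline{(\xi^TY)^2}\le O_p(1)\,\|\xi\|^2\max_i(\|f_i\|+\|h_i\|)^2. \tag{A.3}$$

Let $Y(\phi)$ be a smooth function on a fixed box in $\mathbf R^{q+1}$, with values in any finite-dimensional normed space. The fundamental theorem of calculus, applied in each coordinate, gives

$$\sup_\phi\|Y(\phi)\|\le C\sum_{j\in\{0,1\}^{q+1}}\int\|\partial^jY(\phi)\|\,d\phi . \tag{A.4}$$

The constant depends only on the box. Pointwise moment bounds for the derivatives of a random $Y$ therefore give bounds in probability in the $C^1$ and $C^2$ norms.

**Lemma 3.** *If a random $\hat\beta$ satisfies $Q_n(\hat\beta)=O_p(d)$, then $\|\hat\beta-\beta^*\|=O_p(\sqrt{d/n})$.*

**Proof.** The vector $g^I=X^T(y-\mu)$ is part of $g$. By Lemma 2, $\|\overline{X^TX}-mI\|=o_p(1)$ and $\|\bar g^I(\beta^*)\|=O_p(\sqrt{d/n})$. Write $\beta=\beta^*+\rho e$ with $\|e\|=1$ and $\rho\ge0$. Since $(e^Tg^I)^2\le m\|Xe\|^2$, with probability tending to 1 we have, for all $\beta$,

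$$Q_n(\beta)\ge Q[e^Tg^I]\ge cn\{e^T\bar g^I(\beta)\}^2 .$$

The function $\rho\mapsto-e^T\bar g^I(\beta^*+\rho e)$ is non-decreasing, with derivative $e^T\overline{X^TAX}e$. For $\rho\le d^{-1/2}$ all linear predictors are bounded, so this derivative is at least $c$. Therefore

$$Q_n(\beta)\ge cn\big\{c\min(\rho,d^{-1/2})-\|\bar g^I(\beta^*)\|\big\}_+^2 .$$

The claim follows because $\sqrt{d/n}=o(d^{-1/2})$. $\square$

Partition $W_n=(W_\alpha,W_\theta,W_\gamma)$. Put $W_{(1)}=(W_\alpha,W_\theta)$, $\mathcal J_1=\mathrm{diag}(J_0,JI_q)$, and $\delta=(\alpha-\alpha^*,\theta-\theta^*)$.

**Lemma 4.** *We have $Q_n(\beta^*)=(k+1)d+O_p(\sqrt d)$. There are random vectors $V_n\in\mathbf R^q$, orthogonal to $u^*$, such that $(W_{(1)},V_n)$ converges in law to a pair of independent vectors with laws $N(0,\mathcal J_1)$ and $N(0,I_q-u^*u^{*T})$. For every $\varepsilon_n\to0$, uniformly over $\gamma=0$ and $\|\delta\|\le\varepsilon_nb$, the matrix $\bar C_n$ is invertible with probability tending to 1, and*

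$$\frac{\nabla_\delta Q_n}{2\sqrt n}=\mathcal J_1\sqrt n\,\delta-W_{(1)}+\sqrt{J\tau_n}\begin{pmatrix}0\\V_n\end{pmatrix}+o_p\big(1+\sqrt n\|\delta\|+\sqrt{\tau_n}\big). \tag{A.5}$$

**Proof.** *Step 1: coordinates.* Let the columns of $U$ be an orthonormal basis of the orthogonal complement of $u^*$. Put $u=(u^*+Uw)/(1+\|w\|^2)^{1/2}$ and $\phi=(\alpha,r,w)$. We work on the box $|\alpha-\alpha^*|\le c_0$, $|r|\le c_0$, $\|w\|_\infty\le1$. The true value is $\phi^*=(\alpha^*,b,0)$.

The second moment matrices of $(h^{(0)},F,h^{(2)})$ and $(h^{(0)},h^{(1)})$ involve only the first two conditional moments of $y$. They are thus smooth in $(\phi,b)$, and they equal the base covariances at $(\alpha,r,b)=(\alpha^*,0,0)$. By Lemma 1(3), they are uniformly positive definite for small $c_0$ and large $n$.

Multiply the two vectors by the inverse square roots of these matrices, and call the results $f$ and $h$. Put $G=(f,z\otimes h)$. Then $E(GG^T)=I$, every derivative of $G$ in $\phi$ is tame, and $Q_n=Q[G]$ for $r>0$.

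For each visit $j$, the mean value formula gives $\mu_j-\mu_j^*=\Lambda_j\,(1,x_j^T)\delta$, with $\Lambda_j$ smooth in $(\phi,b)$ and equal to $v$ at $(\alpha,r,b)=(\alpha^*,0,0)$. Hence $EG=-\Gamma\delta$, where $\Gamma$ is smooth in $(\phi,b)$ and is zero outside the rows of $f$.

*Step 2: expansion.* Put $\nu=\bar G-EG$ and $\hat C=\overline{GG^T}=I+\mathcal E$. Lemma 2, the product rule, and (A.4) give, in the $C^2$ norm on the box,

$$\begin{gathered}\|\nu\|=O_p(\sqrt{d/n}),\qquad \|\mathcal E\|_F=O_p(d/\sqrt n)=o_p(1),\qquad \|\mathcal E\nu\|=O_p(d/n),\\ n\|\nu\|^2-(k+1)d=O_p(\sqrt d).\end{gathered} \tag{A.6}$$

The last bound uses $E\|G-EG\|^2=(k+1)p_n-\|\Gamma\delta\|^2$. In the same way, the block of $\nu$ belonging to $f$ is $O_p(n^{-1/2})$.

In particular $\hat C$ is invertible throughout the box with probability tending to 1, and so is $\bar C_n$ where $r>0$. Now

$$Q_n=n\delta^T\hat{\mathcal J}\delta-2\sqrt n\,\delta^T\Psi+T,\qquad \hat{\mathcal J}=\Gamma^T\hat C^{-1}\Gamma,\quad \Psi=\sqrt n\,\Gamma^T\hat C^{-1}\nu,\quad T=n\nu^T\hat C^{-1}\nu .$$

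Since $\hat C^{-1}\nu=\nu-\hat C^{-1}\mathcal E\nu$, (A.6) gives, in the $C^1$ norm,

$$\hat{\mathcal J}=\Gamma^T\Gamma+o_p(1),\qquad \Psi=\sqrt n\,\Gamma^T\nu+O_p(d/\sqrt n),\qquad T=n\|\nu\|^2+O_p(d^{3/2}/\sqrt n). \tag{A.7}$$

The last two errors are $o_p(1)$ and $o_p(\sqrt d)$, respectively. Setting $\delta=0$ proves the claim on $Q_n(\beta^*)$.

By (A.2), at $\phi^*$ we have $\Gamma^T\Gamma\to\mathcal J_1$ and

$$\Gamma^TG=\{(\mathbf 1,x)^TR^{-1}+O(b)\}(y-\mu^*).$$

Both $\hat{\mathcal J}$ and $\Psi$ are $O_p(1)$ in the $C^1$ norm. Therefore $\hat{\mathcal J}=\mathcal J_1+o_p(1)$ and $\Psi=W_{(1)}+o_p(1)$, uniformly on shrinking neighborhoods of $\phi^*$.

*Step 3: the derivative of $T$ in $w$.* By (A.6) and (A.7), on such neighborhoods $\partial_wT$ is within $o_p(\sqrt d)$ of $\partial_w(n\|\nu\|^2)$ evaluated at $\phi^*$. Fix a unit vector $e\in\mathbf R^{q-1}$. Let $h'$ be the derivative of $h$ along $e$ at $\phi^*$, and put $\omega_{ij}=h_i^Th_j'+h_j^Th_i'$. Then

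$$e^T\partial_w(n\|\nu\|^2)=\frac2n\sum_{i<j}\omega_{ij}z_i^Tz_j+O_p(1). \tag{A.8}$$

Indeed, the block belonging to $f$ contributes $O_p(1)$. The diagonal terms have mean zero, because $E\|h\|^2=k+1$ for all $\phi$, and their average has standard deviation $O(d/\sqrt n)$.

We have $E\omega_{12}^2=2E\|h'\|^2+2\,\mathrm{tr}[\{E(h'h^T)\}^2]$. By Lemma 1, as $b\to0$ the last $\kappa$ entries of $h$ and of $h'$ approach, up to a common sign,

$$v^{-1/2}(xu^*)^TN_l(y-\mu)\qquad\text{and}\qquad v^{-1/2}(xUe)^TN_l(y-\mu),$$

respectively. The other entries of $h'$ approach zero, and the other entries of $h$ approach fixed linear functions of $y-\mu$. Since $Ex=0$ and $Ue\perp u^*$, we get $E(h'h^T)\to0$ and $E\|h'\|^2\to\kappa$. The $\omega_{ij}$ are bounded, so $n^{-2}\sum_{i<j}\omega_{ij}^2\to\kappa$ in probability.

We now use the martingale argument for degenerate quadratic forms (Hall (1984)). Condition on all $(x_i,y_i)$, and put $Z_j=\sum_{i<j}\omega_{ij}z_i$. The variables $z_j^TZ_j/(n\sqrt d)$ are martingale differences. Their conditional variances add to

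$$(n^2d)^{-1}\sum_j\|Z_j\|^2 .$$

This sum has mean $n^{-2}\sum_{i<j}\omega_{ij}^2$. Its variance is $O(n^{-1}+d^{-1})$, because $\mathrm{var}\|Z_j\|^2\le C(nd^2+n^2d)$. Also

$$E(z_j^TZ_j)^4\le CdE\|Z_j\|^4\le Cn^2d^3,$$

so the fourth moments of the differences add to $O(d/n)$. By the martingale central limit theorem (Hall and Heyde (1980, Chap. 3)), the conditional law of their sum tends in probability to $N(0,\kappa)$.

The sum in (A.8) is linear in $e$. Thus $\partial_wT=2\sqrt{\kappa d}\{\tilde V_n+o_p(1)\}$, where $\tilde V_n$ is conditionally asymptotically $N(0,I_{q-1})$. The vector $W_{(1)}$ is a function of the $(x_i,y_i)$ alone, and it tends to $N(0,\mathcal J_1)$ by Lindeberg's theorem. Taking $V_n=U\tilde V_n$ gives the joint limit.

*Step 4: return to $\theta$.* We have $r=\|\theta\|$ and $w=U^T\theta/(u^{*T}\theta)$. On $\|\delta\|\le\varepsilon_nb$, it follows that $\phi-\phi^*\to0$, $\nabla_\theta r=u$, and $\nabla_\theta w=b^{-1}\{U+o(1)\}$. Hence

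$$\nabla_\delta Q_n=2n\hat{\mathcal J}\delta-2\sqrt n\,\Psi+O_p\Big(\frac{n\|\delta\|^2+\sqrt n\|\delta\|}{b}\Big)+\nabla_\delta T .$$

The third term is $o_p(n\|\delta\|+\sqrt n)$. The derivatives of $T$ in $\alpha$ and $r$ are $O_p(\sqrt d)=o_p(\sqrt n)$. Its derivative in $w$ contributes $2b^{-1}\sqrt{\kappa d}\{V_n+o_p(1)\}$ to the gradient in $\theta$. Since $\kappa d/(nb^2)=J\tau_n$, this proves (A.5). $\square$

**Proof of Theorem 1.** Write $H=(H^0,H^1)=\Omega(y-\mu)$, taking $u=u^*$ if $\theta=0$. Put $\varepsilon_i=|\eta_i-\alpha^*|+r+b$. Uniformly on the ball,

$$\max_i\varepsilon_i=O(d/\sqrt n)=o(1),\qquad \overline{\varepsilon^2}=O_p(d/n).$$

Taylor's formula gives

$$H_i=\Omega_i^\circ\{y_i-\mu_i^*-vX_i(\beta-\beta^*)\}+\{(\eta_i-\alpha^*)\partial_\eta\Omega_i^\circ+r\,\partial_r\Omega_i^\circ\}(y_i-\mu_i^*)+\rho_i ,$$

where $\rho_i=(f_i,z_i\otimes h_i)$ with $\|f_i\|+\|h_i\|\le C\varepsilon_i^2$. By the Cauchy–Schwarz inequality and (A.3) applied to $\rho_i/\varepsilon_i$, we have $\|\bar\rho\|=o_p(\sqrt{d/n})$.

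The average of the middle term is a mean-zero matrix applied to $(\alpha-\alpha^*,\gamma,r)$. By Lemma 2(1), this matrix has Frobenius norm $o_p(1)$. The same holds for $\overline{\Omega^\circ X}-E(\Omega^\circ X)$. These bounds, and those below, are uniform in $u$, because the quantities concerned are polynomials of bounded degree in $u$. With

$$\zeta=n^{-1/2}\sum_i\Omega_i^\circ(y_i-\mu_i^*),\qquad \Gamma^\circ=vE(\Omega^\circ X),$$

we obtain

$$\sqrt n\,\bar H=\zeta-\Gamma^\circ\sqrt n(\beta-\beta^*)+o_p(\sqrt d). \tag{A.9}$$

Next, $H_i-\Omega_i^\circ(y_i-\mu_i^*)$ has the form in (A.3), with $\|f_i\|+\|h_i\|\le C\varepsilon_i$. By (A.3) and Lemma 2(1), $\overline{HH^T}$ is therefore within $o_p(1)$ of the base covariance of $H$ in operator norm. By (B) and Lemma 1(3), that covariance is

$$\mathrm{diag}\{C^0,\ v\chi(\alpha^*)^2I_{\kappa d}\},$$

where $C^0$ has eigenvalues bounded away from zero and infinity.

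Split $\zeta=(\zeta^0,\zeta^1)$ and $\Gamma^\circ=(\Gamma^0,\Gamma^1)$ according to $(H^0,H^1)$. Then $\Gamma^1=0$, because $N_l\mathbf 1=0$ and $Ez=0$. By Lemma 2(3),

$$\zeta^{0T}(C^0)^{-1}\zeta^0=\ell d+o_p(d),\qquad \frac{\|\zeta^1\|^2}{v\chi(\alpha^*)^2}=\kappa d+o_p(d).$$

Combining these facts with (A.9) and (A.2) gives

$$\begin{aligned}Q[H^0]&=\ell d+n(\beta-\beta^*)^T\mathcal J(\beta-\beta^*)-2\sqrt n(\beta-\beta^*)^TW_n+o_p(d),\\ Q[H]&=Q[H^0]+\kappa d+o_p(d).\end{aligned}$$

Lemma 1(2) now gives (3.1), with equality at $\theta=0$. Equality at $\beta^*$ is the first claim of Lemma 4. $\square$

**Proof of Theorem 2.** The hypothesis implies $b=O(\sqrt{d/n})$. By Theorem 1,

$$Q_n(\hat\beta)\le S_n(\hat\beta)\le Q_n(\alpha^*,0,0)+o_p(d)=O_p(d).$$

Lemma 3 gives the rate. For large $K$, both $\hat\beta$ and $(\hat\alpha,0,\hat\gamma)$ then lie in the ball of Theorem 1 with probability as close to 1 as we wish.

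Setting $\theta$ to zero does not increase the penalty, and $\sqrt n\,\hat\theta^TW_\theta=O_p(\sqrt d)$. So on the event $\hat\theta\ne0$,

$$S_n(\hat\beta)-S_n(\hat\alpha,0,\hat\gamma)\ge\kappa d+nJ\|\hat\theta-\theta^*\|^2-\Delta_n+o_p(d)\ge\kappa d(1-\tau_n^{-1})+o_p(d).$$

The left side is at most $o_p(d)$, so this event has probability tending to zero. $\square$

**Proof of Theorem 3.** Choose $K_n\to\infty$ with $K_n=o(\sqrt n\,b)$. Minimize $Q_n$ over $\gamma=0$ and $\sqrt n\|\delta\|\le K_n$, and call the minimizer $\hat\beta$. Then $Q_n(\hat\beta)\le Q_n(\beta^*)$.

By (A.5), with probability tending to 1 we have $\delta^T\nabla_\delta Q_n>0$ on the whole boundary. So $\hat\beta$ is interior and the gradient vanishes there. Then (A.5) gives

$$\mathcal J_1\sqrt n\,\hat\delta=W_{(1)}-\sqrt{J\tau}\begin{pmatrix}0\\V_n\end{pmatrix}+o_p(1),$$

which is the stated limit law. With probability tending to 1, every $|\hat\theta_j|$ exceeds $a\lambda_n$, so the penalty on $\theta$ is constant near $\hat\theta$.

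We claim that

$$\max_j|\partial Q_n(\hat\beta)/\partial\gamma_j|=o_p(\sqrt{nd}). \tag{A.10}$$

Freeze the linear map that takes $g$ to $G$ at its value at $\hat\beta$, and let $\gamma$ vary. Put $\hat\xi=\hat C^{-1}\bar G$. From (2.1),

$$\frac{\partial Q_n}{\partial\gamma_j}=2\sum_i(1-\hat\xi^TG_i)\,z_{ij}\,\hat\xi^T\dot G_i,\qquad \sum_i(1-\hat\xi^TG_i)G_i=0, \tag{A.11}$$

where the dot denotes the derivative in $\eta$.

All these derivatives are smooth at $r=0$, except possibly those arising from $h^{(2)}$. In place of $h_l^{(2)}$, the frozen map produces

$$h_l^{(2)}+r^{-1}\{\chi(\eta)-\chi(\alpha)\}u^TF(N_l).$$

By (A.1), its derivative at $\eta=\alpha$ is

$$\partial_\eta h_l^{(2)}+\frac{\chi'(\alpha)}{\chi(\alpha)}\big(r^{-1}h_l^{(1)}-h_l^{(2)}\big).$$

The variable $z_{ij}h_{il}^{(1)}$ is a linear combination of the coordinates of $G_i$. By the second identity in (A.11), the term in $r^{-1}$ therefore contributes nothing. After deleting it, $\dot G=(\dot f,z\otimes\dot h)$ and all its derivatives in $\phi$ are tame.

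By (A.6) and $\hat\delta=O_p(n^{-1/2})$,

$$\|\hat\xi\|=O_p(\sqrt{d/n}),\qquad \|\hat\xi-\bar G\|=o_p(\sqrt{d/n}),\qquad \max_i|\hat\xi^TG_i|=O_p(d/\sqrt n)=o_p(1).$$

By (A.3), replacing $1-\hat\xi^TG_i$ by 1 in the first sum of (A.11) causes an error $o_p(\sqrt{nd})$, uniformly in $j$. By Lemma 2(1) and (A.4), $\overline{z\dot G^T}$ is within $o_p(1)$ of its mean, uniformly in $\phi$. Writing $z_{(j)}$ for the $j$th entry of $z$, we get, uniformly in $j$,

$$n^{-1}\frac{\partial Q_n}{\partial\gamma_j}=2(E\dot h)^T\,\overline{z_{(j)}h}+o_p(\sqrt{d/n}),$$

where the expectation is taken at fixed $\phi$. Finally,

$$E\max_j\|\overline{z_{(j)}h}\|\le\Big(\sum_jE\|\overline{z_{(j)}h}\|^4\Big)^{1/4}\le Cd^{1/4}n^{-1/2}.$$

The same bound holds for derivatives in $\phi$, so it is uniform by (A.4). This proves (A.10).

Since $n\lambda_n\ge c\sqrt{nd}$, all derivatives in (A.10) are smaller in absolute value than $n\lambda_n$, with probability tending to 1. By continuity this holds on a neighborhood of $\hat\beta$. On a small enough neighborhood, the mean value theorem then gives $S_n(\alpha,\theta,\gamma)\ge S_n(\alpha,\theta,0)\ge S_n(\hat\beta)$. $\square$

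**Proof of Theorem 4.** Suppose that a conclusion fails. In either case $\|\hat\delta\|=o_p(b)$, so Lemma 4 applies at $\hat\beta$. Also $\hat\theta$ has the signs of $u^*$ with probability tending to 1.

Put $\pi_n=-\nabla_\theta Q_n(\hat\beta)/(2\sqrt n)$. Moving $\hat\theta_j$ toward zero does not increase the penalty, so local minimality forces $u_j^*\pi_{nj}\ge0$ for every $j$. Hence

$$\|\pi_n\|\le\frac{u^{*T}\pi_n}{\min_j|u_j^*|}. \tag{A.12}$$

By (A.5),

$$J\sqrt n(\hat\theta-\theta^*)=W_\theta-\sqrt{J\tau_n}\,V_n-\pi_n+o_p\big(1+\sqrt n\|\hat\delta\|+\sqrt{\tau_n}\big). \tag{A.13}$$

For (2), we have $\sqrt n\|\hat\delta\|=o_p(\sqrt{\tau_n})$, so $\pi_n=-\sqrt{J\tau_n}\{V_n+o_p(1)\}$. Since $u^{*T}V_n=0$, (A.12) gives $\|\pi_n\|=o_p(\sqrt{\tau_n})$. Then $V_n=o_p(1)$, which contradicts Lemma 4 because $q\ge2$. The last assertion of (2) follows from $n^{-1/2}=o(\min\{b,\sqrt{\tau_n/n}\})$.

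For (1), pass to a subsequence along which $\tau_n\to\tau\in(0,\infty]$. Part (2) excludes $\tau=\infty$. Put

$$Y_n=u^{*T}W_\theta,\qquad Y_n'=J\sqrt n\,u^{*T}(\hat\theta-\theta^*).$$

Under the oracle property both tend in law to $N(0,J)$. By (A.13), $Y_n-Y_n'=u^{*T}\pi_n+o_p(1)\ge o_p(1)$.

The bounded variable $\arctan Y_n-\arctan Y_n'$ thus has mean tending to zero and negative part tending to zero in probability. So it tends to zero in probability, and by tightness so does $Y_n-Y_n'$.

Now (A.12) gives $\pi_n=o_p(1)$. By (A.13), $\sqrt n(\hat\theta-\theta^*)$ has a normal limit with covariance $J^{-1}\{I_q+\tau(I_q-u^*u^{*T})\}$. This contradicts the oracle property. $\square$

**Proof of Corollary 1.** Each entry of $W_\gamma$ has bounded fourth moment. Hence, for all $\gamma$,

$$\begin{aligned}\sum_j\{nJ_0\gamma_j^2-2\sqrt n\,\gamma_jW_{\gamma j}+I(\gamma_j\ne0)\log n\}&\ge-\sum_j\big(W_{\gamma j}^2/J_0-\log n\big)_+\\&\ge-\frac{\sum_jW_{\gamma j}^4}{J_0^2\log n}=o_p(d).\end{aligned}$$

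When $b=O(\sqrt{d/n})$, Theorem 1 therefore gives, uniformly on its ball,

$$\mathrm{BIQIF}(\beta)\ge\ell d+\kappa d\,I(\theta\ne0)+\Delta_nI(\theta=0)+o_p(d). \tag{A.14}$$

In (1), $\mathrm{BIQIF}(\hat\beta)\le Q_n(\alpha^*,0,0)=\ell d+\Delta_n+o_p(d)$. Lemma 3 places $\hat\beta$ in the ball, and (A.14) excludes $\hat\theta\ne0$.

In (2), $\mathrm{BIQIF}(\hat\beta)\le Q_n(\beta^*)+q\log n=(\ell+\kappa)d+o_p(d)$, so Lemma 3 applies again. Along subsequences we may assume that $\tau_n$ converges. If the limit is zero, then $\|\hat\theta-\theta^*\|=o_p(b)$ and so $\hat\theta\ne0$ with probability tending to 1. Otherwise $b=O(\sqrt{d/n})$, and (A.14) excludes $\hat\theta=0$. $\square$

**Proof of Corollary 2.** The recoding transforms $g$ by an invertible matrix, so it leaves $Q_n$ unchanged. Suppose that a sequence of local minimizers has the oracle property. Its first $q+1$ recoded coefficients tend in probability to $\alpha^*\ne0$, so the SCAD penalty on them is locally constant with probability tending to 1. In the original coding, the estimator is then a local minimizer of $Q_n+n\sum_jP_{\lambda_n}(|\gamma_j|)$. This contradicts Theorem 4(1). $\square$

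**Proof of Proposition 1.** At $\gamma=0$, the first $q+1$ components of $n^{-1/2}U_n$ depend only on the $(x_i,y_i)$. By Taylor's formula and the law of large numbers, they equal $W_{(1)}-\mathcal J_1\sqrt n\,\delta+o_p(1)$, uniformly for bounded $\sqrt n\|\delta\|$. Brouwer's theorem gives, with probability tending to 1, a root with

$$\sqrt n\,\tilde\delta=\mathcal J_1^{-1}W_{(1)}+o_p(1).$$

The root can be chosen as a function of the $(x_i,y_i)$ alone. The penalty derivatives in $\theta$ vanish there, because $\lambda_n=o(b)$.

The remaining components of $U_n$ are $\sum_iz_{ij}s_i^TR^{-1}\epsilon_i$. Given the $(x_i,y_i)$, these are sums of independent, bounded, mean-zero variables. By Hoeffding's inequality, their maximum absolute value is $O_p(\sqrt{n\log d})=o_p(n\lambda_n)$. $\square$
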